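# Certifying exposure mappings in causal inference under monotone network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specification tests can refute an exposure mapping, but an analyst who goes on to use the mapping needs an upper confidence bound on its misspecification. No useful bound exists for unrestricted potential outcomes. We ask which exposure mappings admit one when spillovers are monotone and otherwise arbitrarily heterogeneous. A summary of the neighbors' treatments can be certified in this sense exactly when each of its level sets is connected in the hypercube. The indicator of having a treated neighbor can therefore be certified, while the fraction of treated neighbors cannot, at any sample size. For connected summaries we give a finite-sample bound based on a weighted residual–treatment correlation, and we show that the norm of the best weight determines the minimax width. Our main inequality states that this norm has order $\sqrt n$ for every monotone two-valued summary of $n$ treatments, with no symmetry or overlap condition. All such exposure mappings share the worst-case rate $D/\sqrt N$, where $N$ is the population size and $D$ the neighborhood size. We also find the rate for binned counts, and show that three exposure levels can already require exponentially many units.

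## 1 Introduction

In an experiment on a network, a unit's outcome may respond to the treatments of many other units. Exposure mappings make the analysis feasible by assuming that these treatments matter only through a short summary (Manski 2013; Aronow and Samii 2017). Standard estimators tolerate some error in the summary (Sävje 2024), but statements about the spillover mechanism require it to be close to correct.

Several methods can now reject a wrong exposure mapping. Athey et al. (2018) and Hoshino and Yanagi (2023) use conditional randomization tests, and Park (2026) uses orthogonality conditions implied by the design. Tiwari and Basu (2026) define the finite-sample residual $R_i=Y_i-E[Y_i\mid e_i]$ and correlate an estimate of it with the number of treated neighbors. In their reanalysis of Paluck et al. (2016), this graph correlation does not reject the indicator of having a treated friend. Their construction suggests the converse question: *when does a small residual–treatment correlation show that the residual itself is small?*

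Some restriction is needed. Gao et al. (2026) prove that no test of an exposure mapping has uniform power against an unrestricted finer mapping. Their positive result concerns the null of no interference and a linear-in-means alternative. Tiwari and Basu (2026) ask whether the impossibility persists in restricted classes of outcomes. We study the class in which treating another unit never lowers an outcome (Manski 2013; Choi 2017). Monotonicity has itself been tested (Huang et al. 2025), also jointly with an exposure mapping (Kaido and Ponomarev 2025). Here it is a maintained assumption, and no functional form is imposed. To our knowledge, earlier work does not determine which exposure mappings can be certified in this class, or at what rate.

Our first contribution is a characterization. Certification is possible exactly when the level sets of the summary are connected, and a single number $\Gamma$ then determines the minimax width. The qualitative statement is a statistical counterpart of the description of the faces of the order polytope (Stanley 1986). The duality behind $\Gamma$ is in the spirit of Donoho and Liu (1991).

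Our second contribution is to determine the size of $\Gamma$. For two-valued summaries, this is an isoperimetric problem inside an increasing subset of the hypercube. The inequalities of Ding and Mossel (2014) and Fei and Ferreira Pinto (2025) for such sets have constants inversely proportional to the probability of the set, which here is an exposure probability. We prove a weighted inequality that removes this dependence and gives the optimal order of $\Gamma$ for every two-valued summary.

Section 2 states the problem. Section 3 gives the characterization, the procedure and its optimality. Section 4 studies growing neighborhoods. Section 5 solves the treated-friend indicator exactly, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Notation

There are $N$ units, joined by a fixed undirected graph. Fix a depth $k$, and call $\mathcal N^{(l)}(i)=\{j:\operatorname{dist}(i,j)=l\}$ the $l$-th *ring* of unit $i$. Let
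$$D=\max_i|\{j:\operatorname{dist}(i,j)\le k\}|.$$
Following Tiwari and Basu (2026), an exposure mapping has the form
$$e_i(z)=\big(z_i,\ f_{i1}(z_{\mathcal N^{(1)}(i)}),\ \dots,\ f_{ik}(z_{\mathcal N^{(k)}(i)})\big).$$
We call the real-valued functions $f_{il}$ *summaries*, and take them to be nondecreasing in each argument. A constant summary expresses the claim that a ring is irrelevant. Potential outcomes are fixed.

**Assumption 1** (Bernoulli experiment). The treatments $Z_i$ are independent Bernoulli$(p)$ variables, with $p\in(0,1)$ known.

**Assumption 2** (Monotone local spillovers). Each $Y_i(z)$ lies in $[0,1]$, depends only on treatments within distance $k$ of $i$, and is nondecreasing in $z_j$ for $j\ne i$.

Let $\mathcal Y$ be the class of potential outcomes satisfying Assumption 2. Direct effects are unrestricted, and different units' response functions need not be related.

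For a single summary $f$ on $\{0,1\}^n$, write $\mu$ for the product Bernoulli$(p)$ law, $\|\cdot\|$ for the $L^2(\mu)$ norm, and $K=\sum_jx_j$. The vector $x^{j\to b}$ is $x$ with coordinate $j$ set to $b$. A set $A$ is *increasing* if $1_A$ is nondecreasing. We put $r_y=y-E[y\mid f]$ and $r_A=r_{1_A}$.

Fix $\alpha\in(0,1/2)$. The constants $c,C>0$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $p$ and $\alpha$.

### 2.2 Monotone exposure mappings: Examples

**Definition 1** (Connected summary). A summary is *connected* if any two points with the same value of $f$ can be joined by changing one coordinate at a time without changing $f$.

**Example 1** (Treated fraction). The summary $K/n$, used by Cai et al. (2015), is not connected for $n\ge2$, since every single change alters its value.

**Example 2** (Exposed or not). Every two-valued summary is connected. Its upper level set is joined to $(1,\dots,1)$ and its lower level set to $(0,\dots,0)$. This covers the indicator $1\{K\ge1\}$ of Paluck et al. (2016), weighted thresholds, and rules such as "some group of my friends is entirely treated".

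**Example 3** (Binned count). A nondecreasing function of $K$ divides $\{0,\dots,n\}$ into intervals, which we call bins. It is connected if and only if no bin consists of a single value in $\{1,\dots,n-1\}$.

### 2.3 Certification as a hypothesis test

**Definition 2** (Misspecification). With $R_i=Y_i(Z)-E[Y_i(Z)\mid e_i(Z)]$, let
$$\mathcal R=\frac1N\sum_{i=1}^NE R_i^2\in[0,1/4].$$

The exposure mapping is correctly specified exactly when $\mathcal R=0$.

**Hypothesis 1** (Correct specification, with separation $\rho$).
$$\mathcal H_0:\ Y\in\mathcal Y,\ \mathcal R=0\qquad\text{against}\qquad \mathcal H_1(\rho):\ Y\in\mathcal Y,\ \mathcal R\ge\rho .$$

Let $\rho_N$ be the infimum of the $\rho>0$ for which some test has both worst-case error probabilities at most $\alpha$. Trivially $\rho_N\le1/4$.

A *certificate* is a statistic $\hat U$ such that $P(\mathcal R\le\hat U)\ge1-\alpha$ for all $Y\in\mathcal Y$. It has *width* $\rho$ if also $P(\hat U<\rho)\ge1-\alpha$ throughout $\mathcal H_0$. Rejecting when $\hat U\ge\rho$ turns it into a test of Hypothesis 1. Hence no certificate has width below $\rho_N$.

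## 3 Main result

### 3.1 Residual correlations that bound the residual

The graph correlation pairs a residual with the count $K$. Since $E[r_yK]=E[y\,(K-E[K\mid f])]$, its population version weights the outcome by $K-E[K\mid f]$.

This weight can miss a monotone misspecification. Take $p=1/2$, $f=1\{2x_1+x_2+x_3\ge2\}$ and $y=x_1$. Then $\|r_y\|^2=1/10$, whereas $E[r_yK]=0$. We therefore allow general weights.

**Definition 3** (Certifying weight). A function $w$ on $\{0,1\}^n$ is *certifying* for $f$ if
$$E[w\mid f]=0\qquad\text{and}\qquad E[w1_A]\ge\|r_A\|^2\quad\text{for every increasing set }A. \tag{1}$$
Let $\Gamma(f)$ be the least norm of a certifying weight, with $\Gamma(f)=\infty$ if there is none.

The first condition in (1) is the orthogonality used by Park (2026). The second makes a single moment condition sensitive to every monotone alternative.

**Theorem 1.** *Let $f$ be a summary.*

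*(a) $\Gamma(f)<\infty$ if and only if $f$ is connected.*

*(b) If $f$ is not connected, there is $\rho_0=\rho_0(f,p)>0$ with the following property. On any network in which every unit has $f$ among its summaries, the two worst-case error probabilities of any test of $\mathcal H_0$ against $\mathcal H_1(\rho_0)$ sum to at least one.*

*(c) Suppose each unit's first summary is the treated fraction of its $n_i\ge2$ neighbors. Then the conclusion of (b) holds with $\rho_0=p(1-p)\,N^{-1}\sum_i(1-1/n_i)$.*

*Proof.* See Appendix A.2.

At $p=1/2$ and large degrees, the misspecification in (c) approaches the largest possible value, $1/4$. The data cannot distinguish units with random thresholds for the treated fraction from units that each copy one neighbor. This is the equivalence between threshold and live-edge models of Kempe et al. (2003).

### 3.2 A finite-sample certificate

Suppose all summaries are connected. Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ be the influence function of Catoni (2012).

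**Procedure 1.**

1. Choose a certifying weight $w_{il}$ for each $f_{il}$, and $\bar\Gamma>0$ with $\bar\Gamma^2\ge N^{-1}\sum_{i,l}\|w_{il}\|^2$.
2. Compute $W_i=\sum_l w_{il}(Z_{\mathcal N^{(l)}(i)})$.
3. Put $\Delta=\bar\Gamma\sqrt{D\log(1/\alpha)/(2N)}$ and $\lambda=4\Delta/\bar\Gamma^2$, and compute
$$\hat\theta=\frac1{N\lambda}\sum_i\psi\big(\lambda(Y_i-\tfrac12)W_i\big).$$
4. Reject $\mathcal H_0$ if $\hat\theta\ge\Delta$. Report $\hat U=\hat\theta+\Delta$.

**Theorem 2.** *Under Assumptions 1 and 2, the residual correlation $\theta=N^{-1}\sum_iE[R_iW_i]$ satisfies*
$$\mathcal R\le\theta\le\bar\Gamma\sqrt{\mathcal R}. \tag{2}$$
*The test in Procedure 1 has level $\alpha$, and power at least $1-\alpha$ when $\mathcal R\ge2\Delta$. The bound $\hat U$ is a certificate of width $2\Delta$. In particular,*
$$\rho_N\le\bar\Gamma\sqrt{2D\log(1/\alpha)/N}.$$
*The level guarantee also holds for correctly specified outcomes in $[0,1]$ that are not monotone.*

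*Proof.* See Appendix A.3.

The procedure fits no outcome model, so it needs no sensitivity parameter for heterogeneity. For bounded $D$ and summaries shared by all units, Theorems 1 and 2 give a dichotomy. If every summary is connected, then $\rho_N=O(N^{-1/2})$. Otherwise $\rho_N$ stays bounded away from zero.

### 3.3 Optimality

A *twin network* of degree $\kappa$ is a disjoint union of complete bipartite graphs $K_{\kappa,\kappa}$, in which units on the same side list their neighbors in the same order.

**Theorem 3.** *Let $k=1$, and let every unit use a fixed summary $f$ on $\{0,1\}^\kappa$ with $0<\Gamma(f)<\infty$. Along any sequence of $\kappa$-regular networks,*
$$\limsup_{N\to\infty}\sqrt N\rho_N\le\Phi^{-1}(1-\alpha)\,\Gamma(f)\sqrt{\kappa+1},$$
*where $\Phi$ is the standard normal distribution function. Along twin networks,*
$$\liminf_{N\to\infty}\sqrt N\rho_N\ge\Phi^{-1}(1-\alpha)\,\Gamma(f)\sqrt{\kappa}.$$

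*Proof.* See Appendix A.4.

The upper bound is attained by the average of $(Y_i-\frac12)W_i$. In the worst case over networks, no test improves on this one correlation by more than the factor $\sqrt{1+1/\kappa}$.

## 4 Size of the optimal weight: Growing neighborhoods

Connectedness alone gives no useful bound on $\Gamma$.

**Proposition 1.** *Let $p=1/2$ and $n\ge3$, and put $S=x_1+x_2+\frac1{2(n-2)}\sum_{j\ge3}x_j$. The three-valued summary $f=1\{S\ge1/2\}+1\{S\ge2\}$ is connected, and $\Gamma(f)\ge2^{n/2}/4$.*

*Proof.* See Appendix A.5.

### 4.1 Two-valued summaries

With two levels this cannot happen. In fact, the choice of summary affects $\Gamma$ only by a constant factor.

**Theorem 4.** *There is a constant $C$, depending only on $p$, such that for every $n\ge2$ and every nondecreasing $f:\{0,1\}^n\to\{0,1\}$,*
$$\tfrac12\sqrt{p(1-p)n}\le\Gamma(f)\le C\sqrt n .$$
*The upper bound also holds for $n=1$.*

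*Proof.* See Appendix A.7.

The main step is a weighted isoperimetric inequality. Define
$$Lg(x)=\sum_j\{g(x^{j\to1})-g(x)\}.$$
For an increasing set $A$ and $x\notin A$, the value $L1_A(x)$ counts the single additional treatments that move $x$ into $A$.

**Lemma 1.** *Let $B$ be an increasing set with $\pi=\mu(B)>0$, and let $\ell=\lceil1+\log(1/\pi)\rceil$. There is a function $b\ge0$, vanishing outside $B$, with*
$$\|b\|\le C/\sqrt\ell,\qquad\|b\|_\infty\le4\ell/\pi,$$
*such that for every increasing set $A$,*
$$Q(A):=\frac{\mu(B\cap A)\,\mu(B\setminus A)}{\pi}\le E[b\,L1_A]. \tag{3}$$

*Proof.* See Appendix A.6.

**Remark 1.** At $p=1/2$, the inequalities of Ding and Mossel (2014) and Fei and Ferreira Pinto (2025) give (3) with $b=C1_B/\pi$. The norm of that function has order $\pi^{-1/2}$, which can be exponential in $n$. Their example of two subcubes shows that a multiple of $1_B$ cannot do much better, and that our bound on $\|b\|$ is sharp. Take $A=\{x_1=\dots=x_m=1\}$ and $B=A\cup\{x_{m+1}=\dots=x_{2m}=1\}$. Then
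$$Q(A)\asymp\pi,\qquad E[1_BL1_A]\asymp\ell\pi^2,\qquad\|1_BL1_A\|\asymp\sqrt\ell\,\pi .$$

### 4.2 Binned counts

For functions of the count, the graph correlation suffices once it is rescaled within each bin. Let $H$ be the number of values in the bin that contains $K$.

**Theorem 5.** *Let $n\ge2$, and let $f$ be a connected binned count. The weight*
$$w=n\,\frac{K-E[K\mid f]}{\operatorname{Var}(K\mid f)},$$
*set to zero where $H=1$, is certifying. Moreover,*
$$\Gamma(f)^2\asymp\|w\|^2\asymp n+n^2E[H^{-2}].$$

*Proof.* See Appendix A.8.

### 4.3 Minimax rates

**Corollary 1.** *If every summary takes at most two values, then on every network and at every depth,*
$$\rho_N\le C\min\{1,\ D/\sqrt N\}.$$
*Now let $k=1$, and consider a twin network of degree $\kappa\ge2$ with $N\ge C\kappa$ and a common summary $f$.*

*(a) If $f$ takes at most two values, then $\rho_N\asymp\min\{1,\ \kappa/\sqrt N\}$.*

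*(b) If $f$ is a binned count whose bins contain between $h$ and $2h$ values, with $h\ge2$, then*
$$\rho_N\asymp\min\Big\{1,\ \frac{\kappa}{\sqrt N}+\frac{\kappa^{3/2}}{h\sqrt N}\Big\}.$$

*Proof.* See Appendix A.9.

In the worst case over networks, a two-valued exposure can thus be certified consistently exactly when $\kappa=o(N^{1/2})$. For bins of bounded size at least two, the condition is $\kappa=o(N^{1/3})$. For the unbinned count, certification already fails at $\kappa=2$.

## 5 Application to the treated-friend indicator

We return to the summary tested by Tiwari and Basu (2026), with half of the units treated on average. Here the weight underlying the graph correlation is exactly optimal.

**Proposition 2.** *Let $p=1/2$, $n\ge2$ and $f=1\{K\ge1\}$. The certifying weight of least norm is*
$$w=\frac{2^n-2}{2^n-n-1}\,\big(K-E[K\mid f]\big),\qquad\text{and}\qquad\Gamma(f)^2=\frac{n(2^n-2)^2}{4(2^n-1)(2^n-n-1)} .$$

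*Proof.* See Appendix A.10.

**Table 1.** Widths, multiplied by $\sqrt N$, for the treated-friend indicator with $k=1$, $p=1/2$ and $\alpha=0.05$. Entries are computed from the formulas above.

| Degree $\kappa$ | $\Gamma(f)$ | Lower limit, Theorem 3 | Upper limit, Theorem 3 | Procedure 1, every $N$ |
|---|---|---|---|---|
| 2 | 0.82 | 1.90 | 2.33 | 3.46 |
| 3 | 0.98 | 2.80 | 3.23 | 4.81 |
| 5 | 1.18 | 4.35 | 4.76 | 7.08 |
| 10 | 1.59 | 8.26 | 8.66 | 12.89 |

At degree two and their sample size $N=850$, Procedure 1 has width about $0.12$, against the trivial bound $0.25$. This indicates scale only, since their network is irregular and their design is blocked. Under monotone spillovers, a small graph correlation is evidence in favor of this exposure mapping, although a tight bound needs a much larger sample.

## 6 Conclusion

Under monotone spillovers, the level sets of an exposure mapping decide whether an experiment can certify it. When they are connected, one weighted residual–treatment correlation bounds the mean squared residual and has the minimax rate. All two-valued summaries are equally hard up to constants, binned counts have an explicit rate, and the treated fraction cannot be certified.

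The results have three limits. Monotonicity and the outer depth $k$ are assumed rather than certified. The lower bounds for connected summaries use twin networks, so a particular network may allow a smaller width. Finally, the weight in Theorem 4 is defined through a Markov chain, and we have not optimized its constant or studied the cost of computing it.

# Appendix

## A Proofs

### A.1 Preliminaries

Write $\partial_jg(x)=g(x^{j\to1})-g(x^{j\to0})$. We use four standard facts.

**(F1)** *Harris' inequality.* Bounded nondecreasing functions of independent real random variables are nonnegatively correlated.

**(F2)** *Martingale decomposition.* Under $\mu$,
$$\operatorname{Cov}(g,g')=p(1-p)\sum_jE\big[\partial_jg\cdot E[\partial_jg'\mid x_1,\dots,x_{j-1}]\big].$$

**(F3)** *Finner (1992).* Let $F_i\ge0$ be functions of independent variables, with each variable entering at most $D$ of the functions. Then $E\prod_iF_i^{1/D}\le\prod_i(EF_i)^{1/D}$.

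**(F4)** Let $P_t$ be the semigroup that resamples each coordinate from Bernoulli$(p)$ at rate one. It is reversible for $\mu$, and
$$\partial_jP_tg=\mathrm e^{-t}P_t\partial_jg,\qquad\|P_tg-Eg\|\le \mathrm e^{-t}\|g\|.$$
There is $c_0>0$, depending only on $p$, such that $\|P_tg\|\le\|g\|_{L^{1+\exp(-c_0t)}(\mu)}$ for all $n$ and $t\ge0$. This is hypercontractivity for products of the two-point chain (Diaconis and Saloff-Coste 1996).

For a probability law $\Pi$ on increasing sets, put
$$a(x)=\Pi(x\in A),\qquad\bar a=E[a\mid f],\qquad v=E_\Pi\|r_A\|^2,\qquad\delta=\|a-\bar a\|.$$
Averaging (1) over $\Pi$ shows that every certifying weight satisfies
$$v\le E[w(a-\bar a)]\le\|w\|\,\delta. \tag{4}$$

The *random-neighbor law* is uniform on the $n$ sets $\{x_j=1\}$, and has $a=K/n$. Suppose $n\ge2$ and $f$ either takes at most two values or is a binned count. Then
$$\sum_j\operatorname{Var}E[x_j\mid f]\le p(1-p).$$
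For a nonconstant two-valued $f$, the left side equals $\sum_j\operatorname{Cov}(x_j,f)^2/\operatorname{Var}f$, and Bessel's inequality applies. For a function of the count, each term is at most $\operatorname{Var}(K/n)$. The random-neighbor law therefore satisfies
$$v\ge\frac{p(1-p)}2,\qquad\delta^2=\frac{E\operatorname{Var}(K\mid f)}{n^2}\le\frac{p(1-p)}n. \tag{5}$$
In both cases $\bar a$ is nondecreasing, by (F1) for two-valued summaries and because bins are intervals for counts. Together, (4) and (5) give
$$\Gamma(f)\ge\tfrac12\sqrt{p(1-p)n}. \tag{6}$$

### A.2 Proof of Theorem 1

Suppose $f$ is connected, and put $w_0(x)=\sum_j(x_j-p)1\{\partial_jf(x)=0\}$. For any $y$,
$$E[w_0y]=p(1-p)\sum_jE\big[1\{\partial_jf=0\}\,\partial_jy\big].$$
This vanishes when $y$ is a function of $f$, so $E[w_0\mid f]=0$. For $y=1_A$ with $A$ increasing, every term is nonnegative. If $r_A\ne0$, then $A$ splits a level set, and by connectedness it splits an edge inside that level set. Hence $E[w_01_A]>0$. There are finitely many increasing sets, so a multiple of $w_0$ is certifying.

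Now suppose a level set $\{f=u\}$ is partitioned into nonempty sets $B_1,B_2$ with no edge between them. Put $A_s=\{f>u\}\cup B_s$. An upward step from $B_s$ either stays in $B_s$ or raises $f$, so $A_s$ is increasing. Also
$$\|r_{A_1}\|^2=\|r_{A_2}\|^2=\rho_0:=\frac{\mu(B_1)\mu(B_2)}{\mu(B_1)+\mu(B_2)},\qquad 1_{A_1}+1_{A_2}=1_{\{f>u\}}+1_{\{f\ge u\}}. \tag{7}$$
The uniform law on $\{A_1,A_2\}$ has $v>0$ and $\delta=0$. By (4), there is no certifying weight. This proves (a).

For (b), we compare two priors, as in Gao et al. (2026). Each unit independently draws a set, and its outcome is the indicator of that set evaluated on the ring where it uses $f$. Under the alternative prior, the set is $A_1$ or $A_2$ with equal probability, and $\mathcal R=\rho_0$ for every draw. Under the null prior, it is $\{f>u\}$ or $\{f\ge u\}$ with equal probability, and $\mathcal R=0$.

Given any assignment, the outcomes are independent Bernoulli variables. By (7), their means agree under the two priors. The data therefore have the same law, and the two average error probabilities of any test sum to one.

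For (c), let $K_i$ be the number of treated neighbors of $i$. Compare $Y_i=z_{J_i}$, with $J_i$ a uniform neighbor, to $Y_i=1\{K_i/n_i\ge U_i\}$, with $U_i$ uniform on $(0,1)$. All draws are independent. Given $z$, both priors yield independent Bernoulli$(K_i/n_i)$ outcomes. The second has $\mathcal R=0$. The first has
$$ER_i^2=p(1-p)-\operatorname{Var}(K_i/n_i)=p(1-p)(1-1/n_i).\qquad\square$$

### A.3 Proof of Theorem 2

Let $w$ be certifying for $f$, and let $y:\{0,1\}^n\to[0,1]$ be nondecreasing. Since $y=\int_0^11\{y>t\}\,dt$, convexity and (1) give
$$\|r_y\|^2\le\int_0^1\|r_{\{y>t\}}\|^2dt\le E[wy]. \tag{8}$$

Fix $i$, and let $X_1,\dots,X_k$ be the treatment vectors of its rings. They are independent given $e_i$. Apply the Efron–Stein inequality conditionally on $e_i$, and then (8) with $(Z_i,X_{-l})$ held fixed:
$$ER_i^2\le\sum_lE\operatorname{Var}\big(Y_i\mid Z_i,X_{-l},f_{il}(X_l)\big)\le\sum_lE[Y_iw_{il}(X_l)]=E[Y_iW_i].$$
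Because $E[W_i\mid e_i]=0$, the last expression equals $E[R_iW_i]$. Also $EW_i^2=\sum_l\|w_{il}\|^2$. Averaging over $i$ and using the Cauchy–Schwarz inequality proves (2).

Put $T_i=(Y_i-\frac12)W_i$. Then $\sum_iET_i=N\theta$ and $\sum_iET_i^2\le N\bar\Gamma^2/4$. Each treatment enters at most $D$ of the $T_i$. Since $\exp\psi(u)\le1+u+u^2/2$ for all real $u$, fact (F3) gives
$$E\exp\frac{N\lambda\hat\theta}{D}\le\prod_i\Big(1+\lambda ET_i+\frac{\lambda^2}2ET_i^2\Big)^{1/D}\le\exp\Big\{\frac ND\Big(\lambda\theta+\frac{\lambda^2\bar\Gamma^2}8\Big)\Big\}.$$
By Markov's inequality,
$$P(\hat\theta\ge\theta+\Delta)\le\exp\{-2N\Delta^2/(D\bar\Gamma^2)\}=\alpha.$$
As $\psi$ is odd, the same argument gives $P(\hat\theta\le\theta-\Delta)\le\alpha$.

These two bounds do not use monotonicity, and $\theta=0$ under correct specification. The remaining claims follow from $\mathcal R\le\theta$. $\square$

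### A.4 Proof of Theorem 3

Write $\Gamma=\Gamma(f)$.

*Upper bound.* Use the weight of least norm, and let $\bar T=N^{-1}\sum_iT_i$. Expand each $T_i$ in the orthonormal product basis of the Bernoulli design. A nonconstant basis function occurs in at most $D=\kappa+1$ of the expansions. Hence
$$\operatorname{Var}\sum_iT_i\le D\sum_i\operatorname{Var}T_i\le ND\Gamma^2/4 .$$

The $T_i$ are uniformly bounded and have a dependency graph of bounded degree. Such sums are asymptotically normal when their variance divided by $N$ has a positive limit (Baldi and Rinott 1989). When the limit is zero, Chebyshev's inequality applies. So along any sequence of outcomes in $\mathcal Y$, every subsequence has a further subsequence on which $\sqrt N(\bar T-\theta)$ converges to a centered, possibly degenerate, normal law with standard deviation at most $\Gamma\sqrt D/2$.

Fix $t>\Phi^{-1}(1-\alpha)\Gamma\sqrt D/2$. By (2), for large $N$ the test that rejects when $\sqrt N\bar T\ge t$ has both worst-case errors at most $\alpha$ at separation $2t/\sqrt N$.

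*A least favorable law.* For an increasing set $A$ and a value $u$ of $f$, the set $A_u=(A\cap\{f\ge u\})\cup\{f>u\}$ is increasing, and $r_{A_u}=r_A1\{f=u\}$. Summing over $u$ shows that it suffices to impose (1) on increasing sets that lie between $\{f>u\}$ and $\{f\ge u\}$ for some $u$. For these sets $E[1_A\mid f]$ is nondecreasing.

The optimal weight minimizes $\|w\|^2/2$ on the subspace $\{E[w\mid f]=0\}$, subject to the finitely many linear constraints $E[wr_A]\ge\|r_A\|^2$ for these sets. The Karush–Kuhn–Tucker conditions give multipliers $\lambda_A\ge0$ with
$$w=\sum_A\lambda_Ar_A,\qquad\Gamma^2=\sum_A\lambda_A\|r_A\|^2 .$$
Normalize the multipliers to a law $\Pi$. Then $v,\delta>0$, $v/\delta=\Gamma$, and $\bar a$ is nondecreasing.

*Two priors.* The following construction applies to any $\Pi$ for which $\bar a$ is nondecreasing. For $0<\epsilon\le1/2$, put
$$g_1=\frac{1-\epsilon}2+\epsilon a,\qquad g_0=\frac{1-\epsilon}2+\epsilon\bar a .$$
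A twin network has $M=N/\kappa$ sides. Each side independently draws a set $A$. All its units have outcome $1_A(x)$, where $x$ is the treatment vector of the opposite side.

- Under prior 1, $A$ is drawn from $\Pi$ with probability $\epsilon$. Otherwise it is empty or the whole cube, with equal probabilities.
- Under prior 0, $A=\{g_0\ge U\}$ with $U$ uniform on $(0,1)$. This prior is supported on $\mathcal H_0$.

Under prior $s$, the data amount to $M$ independent pairs $(x,y)$, with $x\sim\mu$ and $y\mid x\sim\text{Bernoulli}(g_s(x))$. Call this law $\mathbb P_s$. A test with both errors at most $\alpha$ at separation $\rho$ must satisfy
$$2\alpha\ge1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)-P_{\text{prior }1}(\mathcal R<\rho). \tag{9}$$
Under prior 1, $\mathcal R$ is an average of $M$ independent variables in $[0,1/4]$, so
$$E\mathcal R=\epsilon v,\qquad\operatorname{Var}\mathcal R\le\epsilon v/(4M). \tag{10}$$

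*Lower bound.* Use the least favorable law and $\epsilon=t/\sqrt M$. The likelihood ratio of one pair is
$$1+\frac{(g_1-g_0)(y-g_0)}{g_0(1-g_0)}.$$
Under $\mathbb P_0$, the fraction is uniformly $O(\epsilon)$, with mean zero and variance $4\epsilon^2\delta^2(1+o(1))$. The total log likelihood ratio therefore converges to the normal law with mean $-2t^2\delta^2$ and variance $4t^2\delta^2$. It follows that $1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to2\Phi(-t\delta)$.

By (10), $\mathcal R/(\epsilon v)\to1$ in probability. If $t\delta<\Phi^{-1}(1-\alpha)$, inequality (9) gives $\liminf\sqrt M\rho_N\ge tv$. Let $t$ increase to $\Phi^{-1}(1-\alpha)/\delta$. $\square$

### A.5 Proof of Proposition 1

The summary equals $x_1+x_2$ except at $x^*=(0,0,1,\dots,1)$, where it equals one. Level zero is a decreasing set and level two is a subcube. Level one consists of $x^*$ and two subcubes adjacent to it. So $f$ is connected.

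Let $\Pi$ be uniform on $\{x_1=1\}$ and $\{x_2=1\}$. Each of these sets splits level one into two parts of probability at least $1/4$, so $v\ge1/8$. Also $\delta\le\|a-f/2\|=2^{-n/2}/2$. Apply (4). $\square$

### A.6 Proof of Lemma 1

Replacing $A$ by $A\cap B$ changes neither $Q(A)$ nor the values of $L1_A$ on $B$. So assume $A\subseteq B$. Put $T=2\ell+1$, and note that $\mathrm e^{-\ell}\le\pi\le \mathrm e^{2-\ell}$.

We couple a free chain $\zeta_t$ with a chain $\xi_t$ that is censored to $B$ in the sense of Ding and Mossel (2014). Both start at the same point, drawn from $\mu(\cdot\mid B)$. For each coordinate $j$, both receive the proposal "set $j$ to one" at rate $p$, and the proposal "set $j$ to zero" at rate $1-p$. The chain $\zeta$ accepts every proposal, so it has semigroup $P_t$. The chain $\xi$ refuses proposals that would take it out of $B$.

By reversibility, $\xi_t\sim\mu(\cdot\mid B)$ for all $t$. Since $B$ is increasing, only downward proposals are refused. Therefore $\xi_t\ge\zeta_t$ for all $t$.

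*Step 1: The free chain moves from $B\setminus A$ to $A$.* We have $\partial_j1_{B\setminus A}(x)=-1$ exactly when $x^{j\to0}\in B\setminus A$ and $x^{j\to1}\in A$. Hence
$$(1-p)\sum_j\mu(\partial_j1_{B\setminus A}=-1)=E[1_BL1_A].$$
By (F4), $0\le\partial_jP_T1_A\le \mathrm e^{-T}\le\pi$. Fact (F2) now gives
$$\operatorname{Cov}(1_{B\setminus A},P_T1_A)\ge-\pi E[1_BL1_A].$$
Since $P(\xi_0\notin A,\ \zeta_T\in A)=\pi^{-1}E[1_{B\setminus A}P_T1_A]$, we obtain
$$Q(A)\le P(\xi_0\notin A,\ \zeta_T\in A)+E[1_BL1_A]. \tag{11}$$

*Step 2: Definition of $b$.* Let $J$ count the jumps of $\xi$ from outside $A$ into $A$ during $[0,T]$. All such jumps are upward. On the event in (11), we have $\xi_T\ge\zeta_T\in A\subseteq B$, so $J1_B(\zeta_T)\ge1$. The event $\{\zeta_T\in B\}$ does not involve $A$, which is why one function $b$ will serve for all $A$.

Put $u_t=P_{T-t}1_B$ and $u_t^*(x)=\max_ju_t(x^{j\to1})$. Apply the Markov property at each upward proposal:
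$$\begin{aligned}E[J1_B(\zeta_T)]&=p\int_0^TE\sum_j\{1_A(\xi_t^{j\to1})-1_A(\xi_t)\}\,u_t(\zeta_t^{j\to1})\,dt\\&\le\int_0^TE\big[L1_A(\xi_t)\,u_t^*(\zeta_t)\big]dt .\end{aligned}$$
Thus (3) holds with $b=0$ outside $B$ and
$$b(x)=1+\frac1\pi\int_0^TE[u_t^*(\zeta_t)\mid\xi_t=x]\,dt,\qquad x\in B .$$
Clearly $\|b\|_\infty\le1+T/\pi\le4\ell/\pi$. By the Minkowski and Jensen inequalities,
$$\|b\|\le\sqrt\pi+\pi^{-1/2}\int_0^T\big(E\,u_t^*(\zeta_t)^2\big)^{1/2}dt. \tag{12}$$

*Step 3: The norm of $b$.* The process $u_t(\zeta_t)$ is a martingale. Let $S(t)=E\,u_t(\zeta_t)^2$. Then $S$ is nondecreasing, and $S'(t)$ is the expected rate of the martingale's squared jumps. Keeping only upward jumps,
$$S'(t)\ge p\,E\sum_j\{u_t(\zeta_t^{j\to1})-u_t(\zeta_t)\}^2\ge p\,E\{u_t^*(\zeta_t)-u_t(\zeta_t)\}^2 .$$
The integrand in (12) is therefore at most $\sqrt{S(t)}+\sqrt{S'(t)/p}$.

The law of $\zeta_t$ has density $P_t1_B/\pi$ with respect to $\mu$. Also $\|u_t^2\|\le\|u_t\|\le\sqrt\pi$. For $2\ell\le t\le T$, fact (F4) gives
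$$S(t)\le\|u_t\|^2+\pi^{-1}\|P_t1_B-\pi\|\,\|u_t^2\|\le\|u_t\|^2+\mathrm e^{-t}\le2\|u_t\|^2 .$$
The last step uses $\mathrm e^{-t}\le\pi^2\le\|u_t\|^2$.

Put $c_1=\tanh(c_0/2)$. For $0\le s\le1$, hypercontractivity and the concavity of $\tanh$ give
$$\|P_s1_B\|^2\le\pi^{1+\tanh(c_0s/2)}\le\pi^{1+c_1s}.$$
Since $S$ is nondecreasing, it follows that for the integers $0\le m<T\ell$,
$$S_m:=S(T-m/\ell)\le2\pi^{1+c_1\min(m/\ell,\,1)}\le2\mathrm e^2\pi\,\mathrm e^{-c_1\min(m,\,\ell)} .$$

On the interval $[T-(m+1)/\ell,\ T-m/\ell]$, we have $\int\sqrt S\le\sqrt{S_m}/\ell$. The Cauchy–Schwarz inequality gives $\int\sqrt{S'}\le\sqrt{S_m/\ell}$ on the same interval. Summing over $m$, the integral in (12) is at most
$$C\sqrt{\pi/\ell}\,\Big(\sum_{m\ge0}\mathrm e^{-c_1m/2}+T\ell\,\mathrm e^{-c_1\ell/2}\Big)\le C\sqrt{\pi/\ell}.$$
Finally $\sqrt\pi\le \mathrm e^{1-\ell/2}\le C/\sqrt\ell$. Hence $\|b\|\le C/\sqrt\ell$, with $C$ depending only on $p$. $\square$

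### A.7 Proof of Theorem 4

The lower bound is (6). For the upper bound we prove the following claim.

*Claim.* For every nonempty increasing set $B$, there is a function $w_B$ vanishing outside $B$ such that $Ew_B=0$, $\|w_B\|\le C\sqrt n$, and $E[w_B1_A]\ge Q(A)$ for all increasing $A$.

The claim extends to decreasing sets $B$. To see this, flip every coordinate, which replaces $p$ by $1-p$, replace $A$ by its complement, and change the sign of the weight. Now $\|r_A\|^2$ is the sum of the quantities $Q(A)$ over the nonempty level sets of $f$. The sum of the corresponding weights is therefore certifying, and the theorem follows.

To prove the claim, we replace the single steps in Lemma 1 by short upward walks. Such walks were used to estimate influences by Ron et al. (2012).

*Step 1: The weight.* Let $\eta_t$ have independent Bernoulli$(1-\mathrm e^{-t})$ coordinates. The operators $U_tg(x)=E\,g(x\vee\eta_t)$ form the semigroup generated by $L$.

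For fixed $\eta$, the set $A_\eta=\{x:x\vee\eta\in A\}$ is increasing and contains $A$. The map $s\mapsto s(\pi-s)/\pi$ is 1-Lipschitz on $[0,\pi]$, so
$$Q(A)\le Q(A_\eta)+E[1_B(1_{A_\eta}-1_A)].$$
Apply Lemma 1 to $A_\eta$, and average over $\eta=\eta_t$:
$$Q(A)\le E[b\,LU_t1_A]+E[1_B(U_t1_A-1_A)].$$

Next average over $t\in[0,\tau]$, where $\tau=p/\sqrt{n\ell}$. Since $\int_0^\tau LU_t\,dt=U_\tau-I$ and $U_t1_A\le U_\tau1_A$,
$$Q(A)\le E[\beta\,(U_\tau1_A-1_A)],\qquad\beta:=b/\tau+1_B. \tag{13}$$

Let $X\sim\mu$ be independent of $\eta_\tau$, and put $X'=X\vee\eta_\tau$. Let $\Lambda$ be the density of $X'$ with respect to $\mu$. Define
$$\beta'(x)=\Lambda(x)\,E[\beta(X)\mid X'=x],\qquad w_B=\beta'-\beta .$$
For every $g$, we have $E_\mu[\beta'g]=E[\beta(X)g(X')]=E_\mu[\beta\,U_\tau g]$. Hence $Ew_B=0$, and (13) reads $Q(A)\le E[w_B1_A]$. If $X'\notin B$ then $X\notin B$, so $w_B$ vanishes outside $B$.

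*Step 2: Its norm.* By Lemma 1,
$$\|\beta\|\le C\sqrt n,\qquad\|\beta\|_\infty\le C\sqrt n\,\mathrm e^{3\ell}.$$
Put $\varepsilon=(1-\mathrm e^{-\tau})/p\le(n\ell)^{-1/2}$. Then
$$\Lambda(x)=\prod_j\{1+\varepsilon(x_j-p)\}\le\exp\{\varepsilon(K-np)\}.$$
Hoeffding's lemma gives
$$E\,\Lambda(X')^{\ell+1}=E_\mu\Lambda^{\ell+2}\le\exp\frac{(\ell+2)^2}{8\ell}\le2^{\ell+1}.$$
Use Jensen's inequality, and then Hölder's inequality with exponents $\ell+1$ and $(\ell+1)/\ell$:
$$\|\beta'\|^2\le E[\Lambda(X')\beta(X)^2]\le2\big(E\beta^{2+2/\ell}\big)^{\ell/(\ell+1)}\le2\,\|\beta\|_\infty^{2/(\ell+1)}\|\beta\|^{2\ell/(\ell+1)}\le Cn .$$
So $\|w_B\|\le C\sqrt n$. $\square$

### A.8 Proof of Theorem 5

Write $m=E[K\mid f]$, $V=\operatorname{Var}(K\mid f)$ and $p_*=\min(p,1-p)$.

*Step 1: Growth between counts.* Let $A$ be increasing, and put $a_s=\mu(A\mid K=s)$. We show that for $s<t$,
$$a_t-a_s\ge\frac{t-s}n\,a_t(1-a_s). \tag{14}$$

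Switch on the coordinates in uniformly random order. This gives a Markov chain $X_0\le\dots\le X_n$, with $X_s$ uniform on $\{K=s\}$. One step up from $\{K=s\}$ followed by one uniform step down has transition matrix
$$\frac{(n-s)I+\mathbf J}{(s+1)(n-s)},$$
where $\mathbf J$ is the adjacency matrix of the Johnson graph on $s$-subsets. That graph is connected, with eigenvalues $(s-j)(n-s-j)-j$ for $0\le j\le\min(s,n-s)$ (Brouwer et al. 1989, Section 9.1). The squared maximal correlation of $X_s$ and $X_{s+1}$ is therefore $s(n-s-1)/\{(s+1)(n-s)\}$.

Maximal correlation is submultiplicative along a Markov chain. So the squared maximal correlation of $X_s$ and $X_t$ is at most $s(n-t)/\{t(n-s)\}\le s/t$. The covariance of $1_A(X_s)$ and $1_A(X_t)$ is $a_s(1-a_t)$. It follows that
$$a_s(1-a_t)\le\frac st\,a_t(1-a_s).$$
Since $a_t-a_s=a_t(1-a_s)-a_s(1-a_t)$ and $t\le n$, this proves (14).

*Step 2: The weight is certifying.* Fix a level set $B$, and let $K_1,K_2$ be independent copies of $K$ given $B$. By (14),
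$$\begin{aligned}\operatorname{Cov}(1_A,K\mid B)&=E[(K_2-K_1)_+(a_{K_2}-a_{K_1})]\\&\ge\frac1nE\big[(K_2-K_1)_+^2\,a_{K_2}(1-a_{K_1})\big]\ \ge\ \frac Vn\operatorname{Var}(1_A\mid B).\end{aligned}$$
The last step applies (F1) to the independent variables $-K_1$ and $K_2$, and uses $E(K_2-K_1)_+^2=V$.

Multiply by $n\mu(B)/V$ and sum over the level sets with $H\ge2$. Any other level set is a single point and contributes nothing to $\|r_A\|^2$. This gives (1).

*Step 3: Upper bound.* We have $\|w\|^2=n^2E[V^{-1};H\ge2]$. Fix a bin with $H\ge2$. Let $s_0$ be its value nearest to the binomial mode $\lfloor(n+1)p\rfloor$. By unimodality, $s_0$ is a most likely value in the bin. Put $u=\sqrt n+|s_0-np|$.

Throughout the bin, $u\le\sqrt n+|K-np|+2$. Regarding $u$ as a function of the bin, we get $E[u^2;H\ge2]\le Cn$. By Hoeffding's inequality, the bins with $u>p_*n/4$ have total probability at most $C\mathrm e^{-cn}$.

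The binomial probabilities $g_s$ satisfy
$$\frac{g_{s+1}}{g_s}=\frac{(n-s)p}{(s+1)(1-p)}\in[c/n,\ Cn].$$
So $s_0$ and an adjacent value in its bin both have conditional probability at least $c/n^2$. Hence $V\ge c/n^2$, and the bins with $u>p_*n/4$ contribute at most $C$ to $\|w\|^2$.

Now let $u\le p_*n/4$, and put $d=\min\{\lfloor H/2\rfloor,\lceil n/u\rceil\}\ge1$. The bin contains the $d$ values next to $s_0$ on one side. They lie within $2u$ of $np$, where $|\log(g_{s+1}/g_s)|\le Cu/n$. Let $\gamma$ be the conditional probability of $s_0$. Since $d\le2n/u$, each of these $d$ values has conditional probability at least $c\gamma$. There are two cases.

- If $\gamma\ge1/(6d)$, these values and $s_0$ give $V\ge c\gamma d^3\ge cd^2$.
- If $\gamma<1/(6d)$, the at most $3d$ integers within $d$ of $m$ have total conditional probability at most $1/2$. So $V\ge d^2/2$.

In both cases $V^{-1}\le C(H^{-2}+u^2/n^2)$. Taking expectations gives $\|w\|^2\le C(n+n^2E[H^{-2}])$.

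*Step 4: Lower bound.* Let $w'$ be any certifying weight, and let $B=\{f=t\}$ be a level set with $H\ge2$. Average (1) over the $n$ increasing sets $(B\cap\{x_j=1\})\cup\{f>t\}$:
$$\mu(B)\frac{m(n-m)}{n^2}\le\frac1nE[w'1_B(K-m)]\le\frac1n\|w'1_B\|\sqrt{\mu(B)V}.$$
If $|m-np|\le p_*n/2$, then necessarily $H\ge2$. Since $V\le H^2/4$, the display then gives $\|w'1_B\|^2\ge c\,\mu(B)n^2/H^2$.

By Chebyshev's inequality, the remaining level sets have total probability at most $C/n$. Hence $\Gamma(f)^2\ge cn^2E[H^{-2}]-Cn$. Combining this with (6) gives $\Gamma(f)^2\ge c(n+n^2E[H^{-2}])$. $\square$

### A.9 Proof of Corollary 1

For two-valued summaries, Theorem 4 allows $\bar\Gamma^2\le CD$, because the rings of a unit contain fewer than $D$ units in total. In (b), Theorem 5 allows $\bar\Gamma^2\le C(\kappa+\kappa^2/h^2)$. Theorem 2 and $\rho_N\le1/4$ give all the upper bounds.

For the lower bounds, use the priors of Appendix A.4 with the random-neighbor law. Since $1/4\le g_0\le3/4$,
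$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le M\,E\frac{(g_1-g_0)^2}{g_0(1-g_0)}\le\frac{16}3M\epsilon^2\delta^2 .$$
Pinsker's inequality gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le2\epsilon\delta\sqrt M$. By (10), the event $\mathcal R<\epsilon v/2$ has probability at most $1/(M\epsilon v)$ under prior 1. Choose
$$\epsilon=\min\Big\{\frac12,\ \frac{1-2\alpha}{4\delta\sqrt M}\Big\}.$$
By (5), $M\epsilon v\ge c\sqrt M$. For $M\ge C$, inequality (9) therefore fails at $\rho=\epsilon v/2$. Hence
$$\rho_N\ge c\min\{1,\ \delta^{-1}\sqrt{\kappa/N}\}.$$
Finally, (5) gives $\delta^{-1}\ge2\sqrt\kappa$ in both cases. In (b) it also gives $\delta^{-1}\ge\kappa/h$, since $\operatorname{Var}(K\mid f)\le h^2$. $\square$

### A.10 Proof of Proposition 2

Put $q=2^{-n}$, $\pi=1-q$ and $\gamma=(1-2q)/\{1-(n+1)q\}$. The stated weight is $w=\gamma\{K-n/(2\pi)\}1\{K\ge1\}$.

Condition (1) is trivial when $A$ is empty or the whole cube. Any other increasing set lies in $\{K\ge1\}$. Write $t=\mu(A)\in(0,\pi]$. Then $\|r_A\|^2=t(\pi-t)/\pi$, and (1) becomes
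$$\frac{\operatorname{Cov}(1_A,K)}t\ge l(t):=\frac{nq}{2\pi}+\frac{\pi-t}{\gamma\pi}. \tag{15}$$
The affine function $l$ has $l(1/2)=1/2$ and $l(\pi)=nq/(2\pi)$. Its slope is at least $-1$, because $\gamma\pi\ge1$ for $n\ge2$.

For $t\le1/2$, fact (F2) gives $t(1-t)\le\operatorname{Cov}(1_A,K)$. Since $l(t)\le1-t$ in this range, (15) follows.

For $t\ge1/2$, we use the edge-isoperimetric inequality: a set of $m$ vertices of the cube has at least $m\log_2(2^n/m)$ boundary edges (Harper 1964). The covariance $\operatorname{Cov}(1_A,K)$ equals the number of boundary edges of $A$ divided by $2^{n+1}$. Applying the inequality to the complement of $A$,
$$\frac{\operatorname{Cov}(1_A,K)}t\ge\frac{1-t}{2t}\log_2\frac1{1-t}=\frac1{2\log2}\Big(1-\sum_{s\ge1}\frac{t^s}{s(s+1)}\Big).$$
The right side is concave and agrees with $l$ at $t=1/2$ and $t=\pi$. This proves (15) on $[1/2,\pi]$, so $w$ is certifying.

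The sets $\{x_j=1\}$ give equality in (15). For the random-neighbor law, $w$ is a positive multiple of $a-\bar a$. Both inequalities in (4) are therefore equalities, and $w$ has least norm. Lastly,
$$E\operatorname{Var}(K\mid f)=\frac{n\{1-(n+1)q\}}{4\pi},$$
and multiplying by $\gamma^2$ gives the stated value of $\Gamma(f)^2$. $\square$
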